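\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\cF{\mathcal{F}}\def\cM{\mathcal{M}}\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}
\def\bA{\mathbb{A}}\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}\def\bX{\mathbb{X}}\def\bZ{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\avar}{AV@R}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Risk Averse Reinforcement Learning with Randomized Actions:
Optimal Computation, Randomization and Exploration}
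\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn a finite discounted Markov decision process from one
trajectory, when performance is measured by nested Kusuoka-type risk mappings
that also act on the randomization of the action. Cheng, Jaimungal and Martin
proved a convergence theorem for this problem, assuming that a nonconvex
minimization over the simplex of action kernels is solved accurately at every
update. We remove this assumption and sharpen the rate. Let $H$ be the effective
horizon, $b$ the smallest risk level, $\eps$ the accuracy, and
$K=H^{3/4}\sqrt{\log_2(2/b)/\eps}$. We give a deterministic algorithm that learns
an $\eps$-optimal policy in time $2^{O(K)}$ times a polynomial. The policy mixes
$O(K)$ actions per state, however many actions there are. Both orders are
optimal, the first under the exponential time hypothesis. The length of the
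trajectory is linear, instead of quadratic, in $1/b$ and in the time needed to
visit a state-action pair, and this too is optimal.
\end{abstract}

\section{Introduction}
In a risk averse Markov decision process (MDP), the expected cost is replaced by
a criterion that gives extra weight to bad outcomes. Ruszczy\'nski \cite{Rus}
showed that nesting one-step risk mappings preserves the dynamic programming
principle (DPP). Cheng and Jaimungal \cite{CJ} proved a DPP in which the
one-step mapping is applied jointly to the random action, the cost and the next
state. For mappings of Kusuoka type \cite{Kus}, a randomized action can then be
strictly better than every deterministic one. Delage, Kuhn and Wiesemann
\cite{DKW} studied the same effect in static problems.

This paper concerns learning in the model of \cite{CJ}. Our starting point is
the theorem of Cheng, Jaimungal and Martin \cite[Theorem III.2]{CJM}. Suppose that
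costs lie in $[0,1]$, that all risk levels are at least $b$, and that each
state-action pair is visited within any $\ell$ steps with probability at least
$\eps_e$. Let $\gamma$ be the discount factor and $H=(1-\gamma)^{-1}$. Their
theorem gives statistical error $\eps$ for the value function, with probability
$1-\delta$, from a trajectory whose length is of order
\begin{equation}\label{eq:old}
\frac{\ell^2}{\eps_e^2}\,\frac{H^4}{b^2\eps^2}\,\ln\frac{|\bX||\bA|}{\delta}.
\end{equation}
It assumes that every Bellman update is computed to a prescribed accuracy. Such
an update minimizes a maximum of concave functions over the simplex of action
kernels. It is implemented in \cite{CJM} by random search, and the authors
conjecture that its cost need not be exponential in the number of actions.

The closest later results assume a simulator and concern criteria for which
deterministic policies are optimal. For nested $\avar_b$, Deng, Khan and Zou
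\cite{DKZ} learn an $\eps$-optimal policy from $\tilde O(H^4/(b^2\eps^2))$ samples
per pair, or $\tilde O(H^3/\eps^2)$ if $b\ge\gamma$. They prove a lower bound of
order $(1-\gamma b)H^4/(b\eps^2)$. Mortensen and Talebi \cite{MT} treat optimized
certainty equivalents, and their bound for $\avar_b$ is also quadratic in
$1/b$.\footnote{The abstract of \cite{MT} further announces that the order
$b^{-2}$ is necessary. Our upper bound is incompatible with a lower bound of
order $b^{-2}\eps^{-2}$ at fixed $\gamma$. We have not examined the proof of that
claim, and we use no result of \cite{MT}.} In these settings a Bellman update is
a minimum over finitely many actions, so the difficulty raised in \cite{CJM} does
not arise.

We replace the assumption on the updates by an algorithm and determine its cost.
The governing quantity is
\begin{equation}\label{eq:K}
K:=\sqrt{\frac{L\,H^{3/2}}{\eps}},\qquad L:=\log_2\frac2b .
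\end{equation}
Theorem \ref{thm:main} shows that the value function and an $\eps$-optimal policy
can be learned in time $2^{O(K)}$ times a fixed polynomial in the input length,
and that $O(K)$ actions per state suffice. It also divides \eqref{eq:old} by
$\ell/(b\eps_e)$ for the iterates of \cite{CJM} themselves, and it allows random
costs. Theorem \ref{thm:lower} gives matching lower bounds for the running time,
the number of actions mixed and the length of the trajectory. In particular, the
conjecture of \cite{CJM} is true at every fixed accuracy. Under the exponential
time hypothesis (ETH), it is false at accuracy of order $|\bA|^{-3}$ when the risk
mapping is part of the input.

Several ingredients have a history. The linearity of the $g$-value in the action
kernel is from \cite{CJM}. Moving the minimization in the formula of Rockafellar
and Uryasev \cite{RU} to an outer problem is a familiar device; see \cite{BG} for
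spectral risk measures. The power $\eps^{-1/2}$ is that of the metric entropy of
convex functions \cite{Dud,Bro}, and our covering uses an adaptive partition in the
spirit of \cite{BS}. The power $H^{3/2}$ comes from a nonlinear form of the total
variance argument of \cite{AMK}. We decouple the data from the estimate by
freezing one state, as in \cite{AKY}. What is needed beyond these is a covering
whose tolerance follows the second moment of the upper tail, and an iteration
for which freezing a state is exact, so that the optimization error is not
multiplied by the horizon.

\section{Preliminaries}
This section fixes the model and recalls the DPP.

\subsection{Markov decision process}
The state space $\bX$ and the action space $\bA$ are finite. When action $k$ is
taken in state $i$, the cost and the next state $(C,X')$ are drawn from an unknown
law $P_{ik}$, independently of the past. The latent costs of \cite{CJM} are the
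case in which $C$ is a function of $(i,k,X')$. For $\lambda$ in the simplex
$\cP(\bA)$, put $P_{i\lambda}=\sum_k\lambda_kP_{ik}$. A stationary policy is a map
$\pi:\bX\to\cP(\bA)$. Throughout, $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. We
normalize the largest possible cost to $1$. Constants implied by $O(\cdot)$ are
absolute.

\subsection{Risk averse dynamic programming}
For a bounded random variable $Z$, let $q_Z$ be a nonincreasing function on
$[0,1]$ that has the law of $Z$ under Lebesgue measure. For $\xi\in(0,1]$
(cf.\ \cite{RU}),
\begin{equation}\label{eq:avar}
\avar_\xi(Z)=\min_{q\in\bR}\big\{q+\xi^{-1}\bE(Z-q)_+\big\}
=\frac1\xi\int_0^\xi q_Z(s)\dif s,
\end{equation}
and $q=q_Z(\xi)$ is a minimizer. Given a nonempty set $\cM$ of probability
measures on $[b,1]$, where $0<b\le1$, let
\[
\rho(Z):=\sup_{\mu\in\cM}\int\avar_\xi(Z)\,\mu(\mathrm d\xi).
\]
This functional is monotone, translation equivariant and positively homogeneous.
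We write $\rho_{i\lambda}$ when $Z$ is a function of $(C,X')\sim P_{i\lambda}$. The
Bellman operators are
\[
S^\pi v(i):=\rho_{i\pi(i)}\big(C+\gamma v(X')\big),\qquad
Sv(i):=\min_{\lambda\in\cP(\bA)}\rho_{i\lambda}\big(C+\gamma v(X')\big).
\]
The minimum exists because the objective is Lipschitz in $\lambda$. Both operators
are monotone $\gamma$-contractions. Their fixed points satisfy
$0\le v^*\le v^\pi\le H$, and $v^{\pi^*}=v^*$ if $\pi^*$ attains the minimum in
$Sv^*$. By the DPP of \cite{CJ}, $v^\pi$ is the nested risk of $\pi$ and $v^*$ is
the optimal nested risk. Only the fixed point equations are used below. Iterating
$S^\pi$ shows that, for $w:\bX\to\bR$ and $a\ge0$,
\begin{equation}\label{eq:super}
S^\pi w\le w+a\ \Longrightarrow\ v^\pi\le w+aH,\qquad
S^\pi w\ge w-a\ \Longrightarrow\ v^\pi\ge w-aH .
\end{equation}
The symbols $\hat\bE,\hat\rho,\hat S,\hat v^*$ refer to the model in which each
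$P_{ik}$ is replaced by an empirical law $\hat P_{ik}$.

\section{Threshold method for risk-averse learning}
We first describe the quantity that replaces the Bellman update. The main theorem
and the algorithm follow.

\subsection{$g$-value and threshold functions}
The $g$-value of \cite{CJM} is the expectation $\bE(Z-q)_+$ in \eqref{eq:avar}, and
it is linear in $\lambda$. The update is nonconvex only because of the
minimization over $q$, whose solution depends on $\xi$ but not on $\mu$. If that
solution is replaced by a fixed \emph{threshold function} $f:[b,1]\to\bR$, what
remains is a zero-sum game between $\lambda$ and $\mu$ with a bilinear payoff. We
therefore look for a short list of threshold functions.

The list becomes shorter if larger errors are allowed on larger temporal
differences, since these cannot occur at every step. Fix $\eps\in(0,H]$. For
$v:\bX\to[0,H]$ and $\theta\in\bR$, put
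\[
\kappa:=\frac{\eps}{8H^2},\qquad \alpha:=\kappa H,\qquad
D_{v,i}:=C+\gamma v(X')-v(i),\qquad \phi_\theta(x):=x-\theta(H+x^2).
\]
We use the corrected $g$-value
$\hat g_v(i,k,q):=\hat\bE_{ik}(\phi_\kappa(D_{v,i})-q)_+$ and the residual
\begin{equation}\label{eq:R}
R(v,i):=\min_{f\in\cQ}\ \min_{\lambda\in\cP(\bA)}\ \sup_{\mu\in\cM}
\int\Big\{f(\xi)+\xi^{-1}\sum_{k\in\bA}\lambda_k\,\hat g_v(i,k,f(\xi))\Big\}
\mu(\mathrm d\xi).
\end{equation}
Here $\cQ$ is the list of $2^{O(K)}$ step functions constructed in Lemma
\ref{lem:Q}. It depends only on $(\gamma,b,\eps)$.

\subsection{Theoretical foundation}
The data are the transitions $\{(X_t,A_t,C_t,X_{t+1})\}_{t=1}^{t_{\max}-1}$ of one
trajectory. The exploration policy may depend on the history. Let $\cF_t$ be
generated by the observations up to and including $(X_t,A_t)$.

\begin{assumption}\label{assump}
For some $b,\eps_e\in(0,1]$ and some integer $\ell\ge1$:
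\begin{itemize}
\item[(i)] all costs lie in $[0,1]$;
\item[(ii)] every $\mu\in\cM$ is supported on $[b,1]$;
\item[(iii)] for all $t\ge1$ and $(i,k)\in\bX\times\bA$,
$\ \bP\big((X_r,A_r)=(i,k)\text{ for some }t<r\le t+\ell\,\big|\,\cF_t\big)\ge\eps_e$.
\end{itemize}
\end{assumption}

These conditions follow from parts (i)--(iii) of \cite[Assumption III.1]{CJM}.
Part (iv) of that assumption requires each update to fit the empirical $g$-value
within $\eps_\theta$ and then to solve the minimization over $\cP(\bA)$ within
$\eps_v$. Since $\xi\ge b$, it implies
\begin{equation}\label{eq:iv}
\|\hat v_{n+1}-\hat S\hat v_n\|_\infty\le b^{-1}\eps_\theta+\eps_v,\qquad n\ge0,
\end{equation}
with $\hat S$ built from all the data. We use \eqref{eq:iv} only in part (a) below,
for comparison with \cite{CJM}. Set
\[
B:=\frac{1-b}{b}+\frac{\ln(1+H)}{H}\ \le\ \frac1b .
\]
The following theorem is proved in Appendix \ref{app:A}.

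\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ such that the following holds under
Assumption \ref{assump}, for all $\eps\in(0,H]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose that
\[
t_{\max}\ge c_1\,\frac{\ell}{\eps_e}\,\frac{BH^4}{\eps^2}\,
\ln\frac{2|\bX||\bA|}{\delta}.
\]
With probability at least $1-\delta$, every sequence satisfying \eqref{eq:iv} obeys
\[
\|\hat v_n-v^*\|_\infty\le\gamma^n\|\hat v_0-v^*\|_\infty+\eps
+\frac{b^{-1}\eps_\theta+\eps_v}{1-\gamma},\qquad n\ge0 .
\]
\item[(b)] Suppose that
\[
t_{\max}\ge c_1\,\frac{\ell}{\eps_e}\,\frac{BH^4}{\eps^2}\,
\ln\frac{2|\bX||\bA|H^2}{\delta\eps}.
\]
With probability at least $1-\delta$, Algorithm \ref{algo} returns $(\hat v,\hat\pi)$
such that
\[
\|\hat v-v^*\|_\infty\le\eps\qquad\text{and}\qquad
\|v^{\hat\pi}-v^*\|_\infty\le\eps .
\]
Each $\hat\pi(i)$ is supported on at most $c_1K$ actions.
\item[(c)] If $\cM$ is a finite list of finitely supported measures and all inputs
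are rational, Algorithm \ref{algo} runs in deterministic time $2^{c_1K}$ times a
fixed polynomial in the bit length of its input.
\end{itemize}
\end{theorem}

Part (a) is the conclusion of \cite[Theorem III.2]{CJM}, from a trajectory that is
shorter by a factor of order at least $\ell/(b\eps_e)$. When $\eps_e$ is of order
$(|\bX||\bA|)^{-1}$, the exploration effort is nearly linear in $|\bX||\bA|$ instead
of quadratic. Parts (b) and (c) make no assumption on the updates, and they also
control the policy. Since $(1-b)/b+1/H=(1-\gamma b)/b$, the number of samples used
per pair agrees up to logarithms with the lower bound of \cite{DKZ} for the single
measure $\avar_b$.

\subsection{Implementation}
Algorithm \ref{algo} raises the value estimate from zero in steps of size $\alpha$.
It uses $N$ observations of each pair, where $N$ is any integer in $[N_0,2N_0]$ and
\begin{equation}\label{eq:N}
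N_0:=\frac{800B}{\kappa^2}\,\ln\frac{6|\bX||\bA|(2+\kappa^{-1})}{\delta}.
\end{equation}
For finite $\cM$, evaluating \eqref{eq:R} means solving one $|\cM|\times|\bA|$ matrix
game for each $f\in\cQ$. The constants have not been optimized, and we make no
claim about practical speed.

\begin{algorithm}[ht]
\caption{Threshold method for risk-averse RL}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE the trajectory, $\cM$, $\gamma$, $b$, $\eps$, $\delta$
\ENSURE $\hat v$, $\hat\pi$
\STATE Let $\hat P_{ik}$ be the empirical law of the first $N$ outcomes observed at
$(i,k)$; report failure if some pair has fewer
\STATE $\hat v\leftarrow0$
\WHILE{some state $i$ has $R(\hat v,i)>\alpha$}
\STATE $\hat v(i)\leftarrow\hat v(i)+\alpha$
\ENDWHILE
\FOR{$i\in\bX$}
\STATE Take $(f,\lambda)$ attaining $R(\hat v,i)$
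\STATE Let $\hat\pi(i)$ be a vertex of the polytope of $\lambda'\in\cP(\bA)$ with
$\sum_k(\lambda'_k-\lambda_k)\hat g_{\hat v}(i,k,q)=0$ for every value $q$ of $f$
\ENDFOR
\RETURN $\hat v$, $\hat\pi$
\end{algorithmic}
\end{algorithm}

If the model is known, one can take $\hat P=P$ in line 1. The conclusions of (b)
then hold surely, and (c) holds for finitely supported rational laws $P_{ik}$.

\section{Lower bounds}
We now show that the three resources in Theorem \ref{thm:main} are needed. ETH
\cite{IP} states that, for some $s_0>0$, no deterministic algorithm decides 3-SAT on
$d$ variables in time $O(2^{s_0d})$. The proof of the next theorem is in Appendix
\ref{app:B}. All MDPs in it have deterministic latent costs, as in \cite{CJM}.

\begin{theorem}\label{thm:lower}
Consider parameters with $b\le1/4$ and $\eps\le H/50$. In (b) and (c), suppose also
that $L\le K$. There is an absolute constant $c_2>0$ such that the following holds.
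\begin{itemize}
\item[(a)] Let $\ell\ge2$, $\eps_e\le1/24$, $\delta<1/4$ and $\rho=\avar_b$. An
estimator that is within $\eps$ of $v^*$ with probability at least $1-\delta$,
whenever $|\bX|=|\bA|=2$ and Assumption \ref{assump} holds, needs
\[
t_{\max}\ge c_2\,\frac{\ell}{\eps_e}\,\frac{H^4}{b\eps^2}\,\ln\frac1{4\delta}.
\]
\item[(b)] There are an MDP and a finite $\cM$ for which every $\eps$-optimal
stationary policy mixes more than $c_2K$ actions at some state.
\item[(c)] Assume ETH. For each $a\ge1$ there is $c(a)>0$ with the following
property. Let $(\gamma_m,b_m,\eps_m)$, for all large $m$, be rational parameters as
above, computable in time polynomial in $m$, with $m\le K_m\le2m$. No deterministic
algorithm, given an MDP and a finite $\cM$ with these parameters, computes $v^*$
within $\eps_m$ in time at most a constant times
$2^{c(a)K_m}(\text{input length})^a$.
\end{itemize}
\end{theorem}

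The sequence in (c) is arbitrary. One may vary only $\eps$, or only $\gamma$, or all
three parameters together, so the exponent \eqref{eq:K} is sharp jointly, up to a
constant factor. In the excluded range $L>K$, the factor $2^{O(K)}$ is polynomial in
$1/b$, and hence in the length of the trajectory. Part (a) matches Theorem
\ref{thm:main}(a) up to a constant and the term $\ln(|\bX||\bA|)$. We do not know
whether the additional logarithm in Theorem \ref{thm:main}(b) is necessary.

Parts (b) and (c) are worst-case statements over $\cM$. If $\cM$ uses a bounded
number of risk levels, an update can be done in polynomial time by trying all atoms
as thresholds. Remark \ref{rem:hard} carries (c) over to learning algorithms and
treats accuracy of order $|\bA|^{-3}$.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:A}
Since $\eps\le H$, we have
\begin{equation}\label{eq:sizes}
\kappa H\le\tfrac18,\qquad 1\le L\sqrt H\le K^2,\qquad LH^2/\eps\le K^4 .
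\end{equation}
If $v$ takes values in $[0,H]$, then $|D_{v,i}|\le H$. If $|\theta|H\le1/2$, then
$0\le\phi_\theta'\le2$ on $[-H,H]$.

The first lemma shows that the quadratic correction in $\phi_\theta$ costs only
$O(\theta H^2)$ over the whole horizon. It applies to the true model and to the
empirical one.

\begin{lemma}\label{lem:compare}
Let $v:\bX\to[0,H]$, let $\pi$ be a stationary policy, and let $\theta\ge0$.
\begin{itemize}
\item[(a)] If $\theta H\le1/2$ and $\rho_{i\pi(i)}(\phi_\theta(D_{v,i}))\le0$ for all
$i$, then $v^\pi\le v+2\theta H^2$.
\item[(b)] If $\theta H\le1/4$ and $\rho_{i\pi(i)}(\phi_{-\theta}(D_{v,i}))\ge0$ for
all $i$, then $v^\pi\ge v-4\theta H^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $D=D_{v,i}$. By convexity,
$(v(i)+D)^2=\big((1-\gamma)HC+\gamma v(X')\big)^2\le H+\gamma v(X')^2$. Hence
\[
\gamma v(X')^2-v(i)^2\ge2v(i)D+D^2-H .
\]
For (a), take $w=v-\theta v^2$ and $a=1-2\theta v(i)\in[0,1]$. Then
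\[
C+\gamma w(X')-w(i)\le aD-\theta D^2+\theta H\le a\phi_\theta(D)+2\theta H .
\]
Applying $\rho_{i\pi(i)}$ gives $S^\pi w\le w+2\theta H$. For (b), take
$w=v+2\theta v^2$ and $a=1+4\theta v(i)\in[1,2]$. Then
\[
C+\gamma w(X')-w(i)\ge aD+2\theta D^2-2\theta H\ge a\phi_{-\theta}(D)-4\theta H,
\]
so $S^\pi w\ge w-4\theta H$. Both claims now follow from \eqref{eq:super}.
\end{proof}

The next two lemmas construct $\cQ$. For a nonincreasing function $p$ on an interval
$[s_1,s_2]$, a point $u$ of that interval and $z\in\bR$, define
\[
e_p(u,z):=\int_{s_1}^u(z-p(s))_+\dif s+\int_u^{s_2}(p(s)-z)_+\dif s .
\]
This is the price of a wrong threshold: by \eqref{eq:avar},
\begin{equation}\label{eq:excess}
z+\xi^{-1}\bE(Z-z)_+=\avar_\xi(Z)+\xi^{-1}e_{q_Z}(\xi,z).
\end{equation}

\begin{lemma}\label{lem:stair}
For each integer $n\ge1$, one can list in time $2^{O(n)}$ a family $\cS_n$ of step
functions $[0,1]\to[0,1]$ with the following properties. Each member takes at most
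$n+2$ values. Its values and breakpoints are rationals with denominators at most
$2n^2$. For every nonincreasing $p:[0,1]\to[0,1]$, some $f\in\cS_n$ satisfies
$e_p(u,f(u))\le3n^{-2}$ for all $u\in[0,1]$.
\end{lemma}
\begin{proof}
Add vertical segments to the graph of $p$ to obtain a continuous monotone curve
$\Gamma$ from $(0,1)$ to $(1,0)$. Starting at $(0,1)$, cut off consecutive arcs whose
closed bounding boxes $I_j\times J_j$, $j=1,\dots,m$, have area exactly $n^{-2}$, for
as long as this is possible. The remaining arc, possibly a point, has a box
$I_{m+1}\times J_{m+1}$ of smaller area. Put $I_0\times J_0=\{(0,1)\}$. We have
$\sum_j(|I_j|+|J_j|)=2$, and each term with $1\le j\le m$ is at least $2/n$. Thus
$m\le n$.

For $1\le j\le m$, let $y_j=n\max(|I_j|,|J_j|)\in[1,n]$, and let $r_j\ge0$ be the
least integer with $2^{r_j}\ge y_j$. Then $r_j\le2^{r_j-1}\le y_j$, so $2^{r_j}\le2n$
and $\sum_jr_j\le2n$. The shorter side of box $j$ has length
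$1/(ny_j)\ge2^{-r_j}/n$. We can therefore choose $u_j\in I_j$ and $z_j\in J_j$ that
are multiples of $2^{-r_j}/n$. Put $(u_0,z_0)=(0,1)$ and $(u_{m+1},z_{m+1})=(1,0)$. On
$[u_j,u_{j+1})$, let $f=z_l$, where $l\in\{j,j+1\}$ is an index with the smaller
$|J_l|$. Let $f(1)=0$, so that $e_p(1,f(1))=0$.

Take $u\in[u_j,u_{j+1})\subseteq I_j\cup I_{j+1}$, and let $l'$ be the other index.
There is $\zeta\in I_l$ with $(\zeta,z_l)\in\Gamma$. We have $p\ge z_l$ to the left of
$\zeta$ and $p\le z_l$ to its right. So $e_p(u,z_l)$ is the integral of $|p-z_l|$
between $\zeta$ and $u$, and
\[
e_p(u,z_l)\le|I_l||J_l|+|I_{l'}|\big(|J_{l'}|+|J_l|\big)\le3n^{-2}.
\]

The function $f$ is determined by $O(n)$ bits. Write $m$, the numbers $r_j$, and the
increments of the monotone sequences $\lfloor nu_j\rfloor$ and $\lfloor nz_j\rfloor$
in unary. Add the $r_j$ binary digits of the fractional parts of $nu_j$ and $nz_j$,
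and the $m+1$ choices of $l$. Let $\cS_n$ consist of all functions that have such a
code with $m\le n$, $2^{r_j}\le2n$ and $\sum_jr_j\le2n$.
\end{proof}

\begin{lemma}\label{lem:Q}
There is a family $\cQ$ of step functions on $[b,1]$, depending only on
$(\gamma,b,\eps)$, such that $|\cQ|\le2^{O(K)}$, each member takes $O(K)$ values, and
the following holds. For every random variable $W$ with $|W|\le2H$, some $f\in\cQ$
satisfies
\begin{equation}\label{eq:Qbound}
f(\xi)+\xi^{-1}\bE(W-f(\xi))_+\le\frac1\xi\int_0^\xi
\Big\{q_W(s)+\frac\kappa2\big(H+q_W(s)^2\big)\Big\}\dif s,\qquad\xi\in[b,1].
\end{equation}
For rational parameters, $\cQ$ can be listed and evaluated at a rational point in
time $2^{O(K)}$ times a polynomial in the bit lengths.
\end{lemma}
\begin{proof}
Write $q=q_W$ and $\beta=\kappa/300$. By \eqref{eq:excess}, we need
$e_q(\xi,f(\xi))\le150\beta\int_0^\xi(H+q^2)$.

\emph{Step 1: rounding the levels.} Consider the grid of points $(1+\beta)^{-j}$,
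$j\ge0$, down to the first point $s_*\le b/2$. Then $s_*\ge b/4$. For $s\in[s_*,1]$,
let $p(s)$ be the value of $q$ at the largest grid point not exceeding $s$, so that
$p\ge q$. Fix $\xi\in[b,1]$. The cells meeting $[s_*,\xi]$ have length at most
$\beta\xi$, and $q$ has total variation at most $4H$. Hence
$\int_{s_*}^\xi(p-q)\le4\beta H\xi$. Since $|p+q|\le4H$ and $16\beta H\le1$,
\[
T(\xi):=H\xi+\int_{s_*}^\xi p^2\le2\int_0^\xi(H+q^2).
\]
The function $(z-q)_+$ is nondecreasing and $s_*\le\xi/2$, so
$\int_0^\xi(z-q)_+\le2\int_{s_*}^\xi(z-q)_+$. It follows that
$e_q(\xi,z)\le2e_p(\xi,z)+8\beta H\xi$. It is therefore enough to achieve
\begin{equation}\label{eq:goal}
e_p(\xi,f(\xi))\le32\beta T(\xi),
\end{equation}
which gives the required bound with $136$ in place of $150$.

\emph{Step 2: shells.} Let $\sigma=\lfloor\sqrt H\rfloor$, and let $d_0$ be the least
integer with $2^{d_0}\sigma\ge2H$. Cover $[-2H,2H]$ by the shell $[-\sigma,\sigma]$ of
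rank $0$ and the shells $\pm(2^{d-1}\sigma,2^d\sigma]$ of rank $d=1,\dots,d_0$. Fix a
shell $U$ of rank $d$, and put $\tau=\beta4^d\sigma^2$. Since $2^d\sigma\le4H$, we have
$\tau\le2^d\sigma/4$. Consequently,
\begin{equation}\label{eq:tau}
\tau\le4\beta(H+x^2)\ \text{ if }x\in U,\qquad
\tau\le16\beta(H+x^2)\ \text{ if }\operatorname{dist}(x,U)\le\tau .
\end{equation}
The set $I=\{s:p(s)\in U\}$, if nonempty, is an interval with grid endpoints that
contains its left endpoint $a$. For $s\in I$, put
\[
m(s)=s-a+4^{-d}a,\qquad u(s)=\log_2\frac{m(s)}{m(a)}\in[0,\Lambda],\qquad
\Lambda:=2d+\lceil\log_2(4/b)\rceil .
\]
By \eqref{eq:tau}, for $\xi\in I\cap[b,1]$,
\begin{equation}\label{eq:taum}
\tau m(\xi)=\tau(\xi-a)+\beta\sigma^2a\le4\beta T(\xi).
\end{equation}
Define a nonincreasing $\bar p:[0,\Lambda]\to\overline U$ by $\bar p(u(s))=p(s)$ for
$s\in I$, and $\bar p=\inf U$ elsewhere. Apply Lemma \ref{lem:stair}, rescaled to
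$[0,\Lambda]\times\overline U$, with
$n_U=\lceil\sqrt{3\Lambda|U|/\tau}\,\rceil$. This gives a step function $\bar f$ with
values in $\overline U$ and $e_{\bar p}(u,\bar f(u))\le\tau$ for all $u$. On $I$, define
\[
f(\xi):=\bar f(u(\xi))+\tau .
\]

\emph{Step 3: the error.} Fix $\xi\in I\cap[b,1]$, and let $z=\bar f(u(\xi))$. We split
$e_p(\xi,z+\tau)$ into three parts, using $\mathrm ds=(\ln2)\,m(s)\dif u$ on $I$.
\begin{itemize}
\item On $[s_*,a)$ we have $p\ge z$. The integrand $(z+\tau-p)_+$ is at most $\tau$,
and it vanishes unless $p$ is within $\tau$ of $U$. By \eqref{eq:tau}, this part is at
most $16\beta T(\xi)$.
\item On $[a,\xi]$ we have $m(s)\le m(\xi)$. This part is at most
$\tau(\xi-a)+\tau m(\xi)\le2\tau m(\xi)$.
\item On $[\xi,1]$ the integrand is $(p-z-\tau)_+$. It vanishes to the right of $I$.
It also vanishes at $s\in I$ with $u(s)\ge u(\xi)+1$, because monotonicity gives
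$p(s)-z\le e_{\bar p}(u(\xi),z)\le\tau$ there. At the remaining points,
$m(s)\le2m(\xi)$. This part is at most $2\tau m(\xi)$.
\end{itemize}
Together with \eqref{eq:taum}, these bounds give \eqref{eq:goal}.

\emph{Step 4: counting.} Let $\cQ$ contain the restrictions to $[b,1]$ of all
functions built as in Step 2 from a partition of $[s_*,1]$ into intervals with grid
endpoints, one possibly empty interval per shell, and from one member of $\cS_{n_U}$
per shell. We have $|U|\le2^{d+1}\sigma$, $\Lambda=O((d+1)L)$ and
$1/(\beta\sigma)=O(H^{3/2}/\eps)$. Hence
\[
n_U\le1+O\Big(K\sqrt{(d+1)2^{-d}}\Big).
\]
By \eqref{eq:sizes}, there are $O(\log 2K)$ shells and $O(L/\beta)=O(K^4)$ grid
points. Thus $\sum_U(n_U+2)=O(K)$, and the number of partitions is
$2^{O(\log^22K)}\le2^{O(K)}$. This bounds $|\cQ|$ and the number of values. To evaluate
$f(\xi)$, one compares the rational $m(\xi)/m(a)$ with numbers $2^{x/y}$, where
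$y\le2n_U^2$ and $x\le\Lambda y$ are integers. Raising both sides to the power $y$ does
this in time polynomial in $K$ and the bit lengths.
\end{proof}

We turn to the deterministic properties of the algorithm. Let
$G=\alpha\bZ\cap[0,H]$ and $\cV=G^{\bX}$. Note that $|G|\le1+\kappa^{-1}$.

\begin{lemma}\label{lem:algo}
For any laws $\hat P_{ik}$, the loop of Algorithm \ref{algo} stops after at most
$|\bX|/\kappa$ increments. Moreover:
\begin{itemize}
\item[(a)] $\hat v\le\hat v^*$, and
$\hat\rho_{i\hat\pi(i)}(\phi_\kappa(D_{\hat v,i}))\le\alpha$ for all $i$;
\item[(b)] each $\hat\pi(i)$ is supported on $O(K)$ actions;
\item[(c)] there are vectors $v^{i,u}\in\cV$, for $i\in\bX$ and $u\in G$, such that
$v^{i,u}$ depends only on the laws $\hat P_{jk}$ with $j\ne i$, and
$\hat v=v^{i,\hat v(i)}$ for every $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v\in\cV$, $D=D_{v,i}$ and $W=\phi_\kappa(D)$. Then
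$|W|\le\frac98|D|+\frac18$, so $|W|\le2H$ and $W^2\le2D^2+1$. It follows that
$W+\frac\kappa2(H+W^2)\le D$. Since $\phi_\kappa$ is nondecreasing, we may take
$q_W=\phi_\kappa(q_D)$. The right side of \eqref{eq:Qbound} is then at most
$\avar_\xi(D)$. Using this under a kernel $\lambda$ that attains $\hat Sv(i)$, we get
\[
R(v,i)\le\hat Sv(i)-v(i).
\]
If $v\le\hat v^*$ and $R(v,i)>\alpha$, then
$v(i)+\alpha\le\hat Sv(i)\le\hat v^*(i)\le H$. By induction, the iterates stay in $\cV$
and below $\hat v^*$. This bounds the number of increments.

Line 8 does not change the objective in \eqref{eq:R}. By \eqref{eq:avar}, that
objective is at least $\hat\rho_{i\hat\pi(i)}(\phi_\kappa(D_{\hat v,i}))$, and at
termination it is at most $\alpha$. This proves (a). The polytope in line 8 is cut
from the nonnegative orthant by $O(K)$ equations, so its vertices have $O(K)$ nonzero
coordinates. This proves (b).

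Call $v\in\cV$ \emph{stable at $i$} if $R(v,i)\le\alpha$. If $v\le w$ and $v(i)=w(i)$,
then $D_{v,i}\le D_{w,i}$. Since $\cQ$ is fixed, this gives $R(v,i)\le R(w,i)$. Thus
\begin{equation}\label{eq:mono}
v\le w,\quad v(i)=w(i),\quad w\text{ stable at }i\quad\Longrightarrow\quad
v\text{ stable at }i .
\end{equation}
By \eqref{eq:mono}, no increment can take the iterate above a vector of $\cV$ that is
stable everywhere. So $\hat v$ is the least such vector.

Let $v^{i,u}$ be the pointwise minimum of all $w\in\cV$ that have $w(i)=u$ and are
stable at every $j\ne i$. If there is no such $w$, let $v^{i,u}=0$. This definition
does not involve the laws at state $i$. For $u=\hat v(i)$, the vector $\hat v$ is one of
the candidates, so $v^{i,u}\le\hat v$. By \eqref{eq:mono}, $v^{i,u}$ is stable at each
$j\ne i$: compare it with a candidate that attains the minimum at $j$. It is stable at
$i$ by comparison with $\hat v$. Hence $\hat v\le v^{i,u}$, which proves (c).
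\end{proof}

The last two lemmas are statistical. For $x,y\in[0,1]$, let $h(x,y)\ge0$ be given by
$h(x,y)^2=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. For laws $P,P'$ on $[-H,H]$,
put
\[
\Delta(P,P'):=\int_{-H}^Hh\big(P(z,\infty),P'(z,\infty)\big)^2\,\omega(z)\dif z,
\qquad\omega(z):=\frac1{4H}+\frac1{4(1+|z|)\ln(1+H)} .
\]
The weight $\omega$ is a probability density on $[-H,H]$. The divergence $\Delta$ is
symmetric and jointly convex, because $h^2$ is. Set $r:=\kappa/(20\sqrt B)$.

\begin{lemma}\label{lem:perturb}
Let $Z\sim P$ and $Z'\sim P'$ with $\Delta(P,P')\le r^2$. If $|\theta|\le\kappa$, then
$\rho(\phi_{\theta+\kappa}(Z))\le\rho(\phi_\theta(Z'))$.
\end{lemma}
\begin{proof}
Write $x=\sin^2a$ and $y=\sin^2a'$ with $a,a'\in[0,\pi/2]$. Then
$h(x,y)=2\sin(|a-a'|/2)$, so truncating $x$ and $y$ at a common level does not
increase $h$. Also $|x-y|=|\sin(a-a')|\sin(a+a')$ and
$\sin(a+a')\le\sin2a+|\sin(a-a')|$. Therefore
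\begin{equation}\label{eq:hell}
|x-y|\le2h(x,y)\sqrt{x(1-x)}+h(x,y)^2 .
\end{equation}

Fix $\xi\in[b,1]$. Let $Y$ have the law of $q_Z$ under the uniform distribution on
$[0,\xi]$. Its tail function is $t(z)=\min\{1,P(z,\infty)/\xi\}$, and
$\avar_\xi(\varphi(Z))=\bE\varphi(Y)$ for nondecreasing $\varphi$. Define $Y'$ and $t'$
from $Z'$ in the same way, and put $M=H+\bE Y^2$. Since $0\le\phi_\theta'\le2$,
\[
\avar_\xi(\phi_{\theta+\kappa}(Z))-\avar_\xi(\phi_\theta(Z'))
=\bE\phi_\theta(Y)-\bE\phi_\theta(Y')-\kappa M\le2\int_{-H}^H|t-t'|-\kappa M .
\]
It suffices to show that the right side is nonpositive. Let $h_z$ be the value of $h$
in the definition of $\Delta$. Apply \eqref{eq:hell} to $\xi t$ and $\xi t'$, and use
$\xi t(1-\xi t)\le\xi(1-\xi)+\xi^2t(1-t)$ and $(1-\xi)/\xi\le B$. This gives
\[
|t-t'|\le2h_z\sqrt B+2h_z\sqrt{t(1-t)}+h_z^2/b .
\]
The first term of $\omega$ yields $\int h_z^2\le4Hr^2$, and hence $\int h_z\le3Hr$. The
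second yields $\int h_z^2/(1+|z|)\le4r^2\ln(1+H)$. Since
$\bE Y^2=\int_0^H2z\,t+\int_{-H}^02|z|(1-t)$, we also have
$\int(1+|z|)\,t(1-t)\le M/2$. By the Cauchy--Schwarz inequality and $M\ge H$,
\[
\int h_z\sqrt{t(1-t)}\le r\sqrt{2M\ln(1+H)}\le rM\sqrt{2B}.
\]
Finally, $bB\ge\ln(1+H)/H\ge1/(2H)$. Collecting terms,
\[
2\int|t-t'|\le M\big(18r\sqrt B+8r^2/b\big)
\le M\kappa\Big(\frac9{10}+\frac{\kappa H}{25}\Big)\le\kappa M.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\hat P_n$ be the empirical law of the first $n$ terms of an i.i.d.\ sequence with
law $P$ on $[-H,H]$. Then
$\bP\big(\sup_{n\ge N}\Delta(\hat P_n,P)>r^2\big)\le3e^{-Nr^2/2}$ for every $N\ge1$.
\end{lemma}
\begin{proof}
Fix $z$, and let $\hat x=\hat P_N(z,\infty)$ and $x=P(z,\infty)$. Let $\kl$ denote
the relative entropy of Bernoulli laws. Chernoff's bound states that
$\bP(N\kl(\hat x\|x)>y)\le2e^{-y}$ for $y\ge0$. Since $h^2\le\kl$, integration gives
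$\bE\exp(Nh(\hat x,x)^2/2)\le3$. Jensen's inequality for the density $\omega$ then gives
$\bE\exp(N\Delta(\hat P_N,P)/2)\le3$.

The map $P'\mapsto\exp(N\Delta(P',P)/2)$ is convex, and $\hat P_{n+1}$ is the average
of its $n+1$ leave-one-out empirical laws. So $\exp(N\Delta(\hat P_n,P)/2)$, $n\ge N$, is
a reverse submartingale for the exchangeable filtration. The claim follows from Doob's
maximal inequality.
\end{proof}

With these lemmas we can prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Attach to each pair $(i,k)$ an i.i.d.\ sequence with law $P_{ik}$, independently across
pairs, and let the $n$th visit to $(i,k)$ use its $n$th term. This does not change the
law of the trajectory. In (a), let $N=\lceil2r^{-2}\ln(6|\bX||\bA|/\delta)\rceil$. In
(b), let $N$ be as in the algorithm. Note that
$2r^{-2}=800B/\kappa^2=51200\,BH^4/\eps^2$ and $BH^4/\eps^2\ge\ln2$.

\emph{Visits.} The times $2,\dots,t_{\max}-1$ contain
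$m=\lfloor(t_{\max}-2)/\ell\rfloor$ consecutive blocks of length $\ell$. By Assumption
\ref{assump}(iii), the number of blocks that visit a given pair stochastically
dominates a binomial variable with parameters $(m,\eps_e)$. If $c_1$ is large, then
$m\eps_e\ge2N$. The pair then has fewer than $N$ visits with probability at most
$e^{-m\eps_e/8}\le e^{-N/4}$. So, with probability at least $1-\delta/2$, every pair is
visited at least $N$ times.

Call $v$ \emph{good at $i$} if, for every $k$, the laws of $D_{v,i}$ under $\hat P_{ik}$
and $P_{ik}$ have divergence $\Delta\le r^2$. By joint convexity, the same bound then
holds under $\hat P_{i\lambda}$ and $P_{i\lambda}$ for every $\lambda\in\cP(\bA)$.

\emph{Part (a).} Lemma \ref{lem:conc} covers all sample sizes $n\ge N$ at once. Hence,
with probability at least $1-\delta$, every pair has at least $N$ visits and $v^*$ is good
at every state. Lemma \ref{lem:perturb}, with $\theta=0$ and with $\theta=-\kappa$, gives
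for all $i$ and $\lambda$
\[
\hat\rho_{i\pi^*(i)}(\phi_\kappa(D_{v^*,i}))\le\rho_{i\pi^*(i)}(D_{v^*,i})=0,\qquad
\hat\rho_{i\lambda}(\phi_{-\kappa}(D_{v^*,i}))\ge\rho_{i\lambda}(D_{v^*,i})\ge0 .
\]
Apply Lemma \ref{lem:compare} in the empirical model, first to $\pi^*$ and then to an
empirically optimal policy. We obtain
\begin{equation}\label{eq:plug}
v^*-4\kappa H^2\le\hat v^*\le v^*+2\kappa H^2 ,
\end{equation}
so $\|\hat v^*-v^*\|_\infty\le\eps/2$. Since $\hat S$ is a $\gamma$-contraction,
\eqref{eq:iv} gives
$\|\hat v_n-\hat v^*\|_\infty\le\gamma^n\|\hat v_0-\hat v^*\|_\infty
+H(b^{-1}\eps_\theta+\eps_v)$. The triangle inequality proves (a).

\emph{Part (b).} Now $\hat P_{ik}$ is the empirical law of the first $N$ terms of the
sequence attached to $(i,k)$. By Lemma \ref{lem:algo}(c), $v^{i,u}$ is independent of
the sequences attached to state $i$. Apply Lemma \ref{lem:conc} conditionally on the
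other sequences, and take a union bound over at most $|\bX||\bA|(2+\kappa^{-1})$ events.
By \eqref{eq:N}, with probability at least $1-\delta/2$, the vectors $v^*$ and
$v^{i,u}$, $u\in G$, are good at $i$ for every $i$. We work on this event and the event
that every pair has at least $N$ visits.

Then \eqref{eq:plug} holds, and $\hat v=v^{i,\hat v(i)}$ is good at every $i$. Lemmas
\ref{lem:algo}(a) and \ref{lem:perturb} give
$\rho_{i\hat\pi(i)}(\phi_{2\kappa}(D_{\hat v,i}))\le\alpha$. Since
$\phi_{3\kappa}\le\phi_{2\kappa}-\alpha$, Lemma \ref{lem:compare}(a) applies in the true
model with $\theta=3\kappa$. Combining it with $\hat v\le\hat v^*$ and \eqref{eq:plug},
\[
\hat v-2\kappa H^2\le v^*\le v^{\hat\pi}\le\hat v+6\kappa H^2 .
\]
As $8\kappa H^2=\eps$, both error bounds follow. The bound on the support is Lemma
\ref{lem:algo}(b).

\emph{Part (c).} By Lemma \ref{lem:algo} and \eqref{eq:sizes}, the algorithm evaluates
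$O(|\bX|^2K^4)$ residuals. Each takes $2^{O(K)}$ linear programs. Their bit length is
polynomial in $K$ and the input length, by Lemma \ref{lem:Q} and because the iterates
lie in $\cV$. Solving a linear program and finding a vertex of a rational polytope take
polynomial time.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:B}
Parts (b) and (c) are reduced to one-step problems. A \emph{test system} on the grid
$z_j=j/n$, $0\le j\le n$, consists of laws $Q_k$, $k\in\bA$, on the grid and finitely
many tests $(\nu,a)$. In each test, $\nu$ is a finitely supported probability measure
on $[2b,1]$ and $a\in[0,1]$. With $Q_\lambda=\sum_k\lambda_kQ_k$, put
\[
V(\lambda):=\max_{(\nu,a)}\Big\{\int\avar_\xi(Q_\lambda)\,\nu(\mathrm d\xi)-a\Big\}.
\]
A random walk with steps of order $\sqrt H$ multiplies a gap in $V$ by $H^{3/2}$.

\begin{lemma}\label{lem:embed}
Let $\eps\le H/50$. From a test system one can build an MDP with action set $\bA$,
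$O(n\sqrt H)$ states and a distinguished state $y_0$, together with a finite $\cM$,
such that Assumption \ref{assump}(i)--(ii) holds and:
\begin{itemize}
\item[(a)] if $V(\lambda)\le0$ for some $\lambda$, then $v^*(y_0)\le H/2$;
\item[(b)] if $V(\pi(y))\ge600\eps H^{-3/2}$ for every state $y$, then
$v^\pi(y_0)>H/2+3\eps$.
\end{itemize}
For rational data, the construction takes time polynomial in $n$, $H$ and the bit length.
\end{lemma}
\begin{proof}
Under action $k$, draw $Z\sim Q_k$, and let $Y$ be $Z$ or $-2-Z$ with equal
probabilities. Then $|Y|\le3$. Under any kernel $\lambda$, we have
$\avar_1(Y)=\bE Y=-1$ and $\avar_{\xi/2}(Y)=\avar_\xi(Q_\lambda)$. For each test, put
$(\nu'+a\delta_1)/(1+a)$ in $\cM$, where $\nu'$ is the image of $\nu$ under
$\xi\mapsto\xi/2$ and $\delta_1$ is the point mass at $1$. This measure assigns to $Y$
the value of the test divided by $1+a$. Thus $V(\lambda)\le0$ implies $\rho(Y)\le0$, and
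$V(\lambda)\ge0$ implies $\rho(Y)\ge V(\lambda)/2$.

Let $\sigma=H/(12\lceil\sqrt H\rceil)$, so that $\sqrt H/24\le\sigma\le\sqrt H/12$. The
states are the multiples of $\sigma/n$ in $[0,H]$, and $y_0=H/2$. From
$y\in[H/4,3H/4]$ the process moves to $y'=y+\sigma Y$, which is again a state. All other
states are absorbing. A transition to $y'$ costs $(1-\gamma)y'\in[0,1]$.

If $V(\lambda)\le0$, the function $w(y)=y$ satisfies $S^\pi w\le w$ for
$\pi\equiv\lambda$. This proves (a). For (b), let
\[
w(y)=y+\psi(y),\qquad\psi(y)=\beta(y-H/4)(3H/4-y),\qquad\beta=50\eps/H^2\le1/H .
\]
At absorbing states, $S^\pi w-w=-\psi/H\ge0$. At the other states, $|\psi'|\le1/2$,
$\psi\le\beta H^2/16$ and $\sigma^2Y^2\le H/16$. Therefore
\[
C+\gamma w(y')-w(y)=(1+\gamma\psi'(y))\sigma Y-\gamma\beta\sigma^2Y^2-\frac{\psi(y)}H
\ge(1+\gamma\psi'(y))\sigma Y-\frac{\beta H}8 .
\]
The risk of the right side is at least $\sigma V(\pi(y))/4-\beta H/8\ge0$. By
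\eqref{eq:super}, $v^\pi(y_0)\ge w(y_0)=H/2+50\eps/16$.
\end{proof}

Both test systems below start from the same law. For even $n\ge2$, put
\[
\eta:=\min\Big\{\frac12,\frac{\lfloor L-2\rfloor}{2n}\Big\},\qquad
\xi_j:=(1-\eta)^{j+1}\quad(j\ge-1).
\]
Let $Q$ be the law on the grid with $Q(z_j,\infty)=\xi_j$ for $0\le j<n$. Since
$1-\eta\ge4^{-\eta}$, we have $\xi_{n-1}\ge2^{2-L}=2b$. Since $L\ge3$, we have
$\eta\ge\min(L,n)/(8n)$. Using $H^{3/2}/\eps=K^2/L$, we get
\begin{equation}\label{eq:gap}
\frac\eta n\cdot\frac{H^{3/2}}\eps\ge\frac K{8n}\qquad\text{whenever }n\le K
\text{ and }L\le K .
\end{equation}
For a law $Q'$ on the grid, write $g_{Q'}(q)=\int(z-q)_+\,Q'(\mathrm dz)$. Its second
difference at an interior grid point $z_j$ is $Q'(\{z_j\})/n$.

\begin{lemma}\label{lem:sparse}
Let $s\ge1$ be an integer and $n=4s+2$. There is a test system such that
$V(\lambda)=0$ for some $\lambda$, while $V(\lambda)\ge\eta/(100n)$ whenever $\lambda$
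is supported on at most $s$ actions.
\end{lemma}
\begin{proof}
For a law $Q'$ on the grid, let $e_j=(g_{Q'}(z_j)-g_Q(z_j))/\xi_j$ for $0\le j\le n$.
Note that $e_n=0$. The laws with $Q'(\{1\})=\xi_{n-1}$ and $\sum_je_j=0$ form a polytope
containing $Q$. Take its vertices as the actions. Each has at most two atoms other than
$1$, because the other masses are subject to two equations.

Let $\theta=\eta/(100n)$. The tests are $(\delta_\xi,\avar_\xi(Q))$, with $\xi$ in a
finite subset of $[2b,1]$. Then $V(\lambda)=0$ if $Q_\lambda=Q$. For laws on $[0,1]$, the
map $\xi\mapsto\avar_\xi$ is $(1/b)$-Lipschitz on $[2b,1]$. We can thus choose the subset
so fine that $V(\lambda)<\theta$ implies
$\avar_\xi(Q_\lambda)\le\avar_\xi(Q)+2\theta$ for all $\xi\in[2b,1]$.

Suppose that $V(\lambda)<\theta$, and take $Q'=Q_\lambda$. For $j<n$, let
$\xi=Q'(z_j,\infty)\ge\xi_{n-1}\ge2b$. By \eqref{eq:avar},
\[
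g_{Q'}(z_j)=\xi\big(\avar_\xi(Q')-z_j\big)\le\xi\big(\avar_\xi(Q)-(z_j-2\theta)\big)
\le g_Q(z_j-2\theta)=g_Q(z_j)+2\theta\xi_{j-1}.
\]
So $e_j\le4\theta$. As $\sum_je_j=0$, it follows that $\sum_j|e_j|\le8n\theta$.

If $\lambda$ uses at most $s$ actions, at least $n-1-2s=n/2$ interior points carry no
mass under $Q'$. At such a point, the second difference of $g_{Q'}-g_Q$ is
$-\eta\xi_{j-1}/n$, so $\eta/n\le|e_{j-1}|+2|e_j|+|e_{j+1}|$. Summing gives
$\eta/2\le32n\theta=0.32\,\eta$, a contradiction.
\end{proof}

The next reduction groups the variables of a formula, a standard step in lower bounds
based on ETH (cf.\ \cite{CHKX}).

\begin{lemma}\label{lem:sat}
Given a 3-CNF formula on $d$ variables and an integer $1\le p\le d$, let $n=4d$. There
is an explicit rational test system with at most $p\,2^{\lceil d/p\rceil}$ actions and
one test per clause, such that $\min_\lambda V(\lambda)\le0$ if the formula is
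satisfiable, and $\min_\lambda V(\lambda)\ge\eta/(6np)$ otherwise.
\end{lemma}
\begin{proof}
Identify the $2d$ literals with the odd indices $j<n$, and let $\tau=\eta/(2n)$. For
$x\in[-1,1]^{\{0,\dots,n\}}$ vanishing at even indices, put
\[
\xi^x_j:=\xi_j-n\tau\,(x_j\xi_j-x_{j+1}\xi_{j+1}),\qquad0\le j<n .
\]
Then $|\xi^x_j-\xi_j|\le\eta\xi_j/2$. Since $(1-\eta)(1+\eta/2)\le1-\eta/2$, these
numbers are nonincreasing and lie in $[0,1]$. They are the tail probabilities of a law
$Q^x$ on the grid, which is affine in $x$. Summing them gives
$g_{Q^x}(z_j)=g_Q(z_j)-\tau x_j\xi_j$.

Fix an odd $j$. The convex function $q\mapsto q+g_{Q^x}(q)/\xi_j$ has slope
$1-\xi^x_l/\xi_j$ on $(z_l,z_{l+1})$. This slope is nonpositive for $l<j$ and nonnegative
for $l>j$, so the minimum is attained at $z_j$ or $z_{j+1}$. For $x=0$, both points give
$a_j:=\avar_{\xi_j}(Q)\in[1/n,1]$. Hence
\[
\avar_{\xi_j}(Q^x)=\min\{a_j-\tau x_j,\ a_j\}=a_j-\tau(x_j)_+ .
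\]

Split the variables into $p$ groups of size at most $\lceil d/p\rceil$. An action is a
group together with a truth assignment of that group. Its law is $Q^x$, where $x$ is $1$
on the literals made true, $-1$ on those made false, and $0$ elsewhere. Every mixture is
then a law $Q^x$ in which opposite literals have opposite entries.

Let $\theta=\tau/(3p)=\eta/(6np)$. For a clause with literals $j_1,j_2,j_3$, repetitions
allowed, use the test $\nu=\frac13\sum_l\delta_{\xi_{j_l}}$ and
$a=\frac13\sum_la_{j_l}-\theta\in[0,1]$. Its value at $Q^x$ is
$\theta-\frac\tau3\sum_l(x_{j_l})_+$.

Given a satisfying assignment, mix its $p$ restrictions uniformly. Every true literal has
$x_j=1/p$, so $V\le0$. Conversely, given any mixture, declare a variable true when its
positive literal has a positive entry. All false literals then have $x_j\le0$. If the
formula is unsatisfiable, some clause has only false literals, and its test has value
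$\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (a).} As in \cite{DKZ}, we place a transition probability just below the risk
level. Let $\bX=\{0,1\}$, $\bA=\{1,2\}$ and $C=X'$. Action $2$ leads to a uniform state.
Action $1$ stays at $0$ from state $0$, and stays at $1$ with probability $bu$ from state
$1$, where
\[
u\in\{1,\ 1-12\eps/H^2\}\subset[\gamma,1].
\]
Then $v^*(0)=0$ and $v^*(1)=u(1+\gamma v^*(1))$, that is, $v^*(1)=u/(1-\gamma u)$. The
derivative in $u$ is at least $H^2/4$ on $[\gamma,1]$. So the two values of $v^*(1)$
differ by at least $3\eps$.

Explore by taking action $1$ with probability $p=24\eps_e/\ell\le1/2$ in both states.
Given $\cF_t$, any pair occurs at time $t+2$ with probability at least $p/4$. It thus
occurs within $\ell$ steps with probability at least
$1-(1-p/4)^{\lfloor\ell/2\rfloor}\ge1-e^{-2\eps_e}>\eps_e$, and Assumption \ref{assump}
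holds.

By the chain rule, with $u$ the smaller value, the relative entropy between the two laws
of the trajectory is at most
\[
p\,t_{\max}\kl(bu\|b)\le p\,t_{\max}\frac{b(1-u)^2}{1-b}
\le192\,p\,t_{\max}\frac{b\eps^2}{H^4}.
\]
The estimator distinguishes the two laws with both error probabilities at most $\delta$.
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} bounds the sum of these
probabilities below by $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative
entropy. Hence $\mathrm{KL}\ge\ln(1/(4\delta))$, which proves (a).

\emph{Part (b).} Let $s=\lfloor K/(3\cdot10^6)\rfloor$. If $s=0$, there is nothing to
prove. Otherwise $n=4s+2\le6s$, and \eqref{eq:gap} gives
$\eta/(100n)\ge600\eps H^{-3/2}$. By Lemmas \ref{lem:sparse} and \ref{lem:embed}, a
policy that mixes at most $s$ actions at every state has $v^\pi(y_0)>v^*(y_0)+3\eps$.

\emph{Part (c).} Let $p=\lceil3a/s_0\rceil$ and $c(a)=s_0/(10^6p)$. Given a formula on
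a large number $d$ of variables, take the parameters of index $m=120000\,pd$, and apply
Lemma \ref{lem:sat}. With $n=4d$, \eqref{eq:gap} gives
$\eta/(6np)\ge600\eps H^{-3/2}$. By Lemma \ref{lem:embed}, $v^*(y_0)\le H/2$ if the
formula is satisfiable, and $v^*(y_0)>H/2+3\eps$ otherwise. An $\eps$-approximation of
$v^*$ therefore decides the formula.

By \eqref{eq:sizes}, $H\le K_m^4$ is polynomial in $d$. The instance is built one action
at a time, so it has length $2^{d/p}\operatorname{poly}(d)$ and is built in that time.
An algorithm as in (c) would decide 3-SAT in time
\[
2^{2c(a)m+ad/p}\operatorname{poly}(d)\le2^{2s_0d/3}\operatorname{poly}(d),
\]
contrary to ETH.
\end{proof}

\begin{remark}\label{rem:hard}
(1) In the last reduction, take $p=d$, $\gamma=1/2$ and $b=1/4$. Then $|\bA|=2d$, and
the gap in Lemma \ref{lem:sat} is $1/(192d^3)$. For a small absolute $c>0$, computing
$v^*$ within $c|\bA|^{-3}$ therefore decides 3-SAT. Under ETH, this cannot be done in
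time $2^{o(|\bA|)}$ times a polynomial.

(2) The MDP of Lemma \ref{lem:embed} can be made to satisfy Assumption
\ref{assump}(iii). At each step, with probability $\zeta=b\eps/(10H^2)$, restart at a
uniform state at zero cost. This changes the risk of a $[0,H]$-valued variable by at most
$\zeta H/b$. It therefore changes $v^*$ by at most $\eps/10$, and the gap stays above
$2\eps$. Uniform exploration gives $\ell=1$ and $\eps_e=\zeta/(|\bX||\bA|)$. For
$\delta=1/4$, a trajectory of the length required in Theorem \ref{thm:main}(b) can be
simulated in time $b^{-2}2^{O(d/p)}\operatorname{poly}(d)$. If $L_m=o(K_m)$, then
$b^{-2}=2^{o(d)}$. Along such sequences, and under ETH for bounded-error randomized
algorithms, the proof of (c) with a larger constant $p$ applies to every learner with the
guarantee of Theorem \ref{thm:main}(b).
\end{remark}

\end{document}
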